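\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\lip}{\mathsf{Lip}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
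\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\title{The Price of a Nonlinear Link in Active Single-Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active single-index regression one knows $A\in\R^{n\times d}$ and a Lipschitz link $f$, queries entries of $b$, and seeks $\hat x$ with $\norm{f(A\hat x)-b}_p^p\le(1+\eps)\OPT+\eps\norm{Ax^*}_p^p$. Let $q=\max\{p,2\}$. It is known that $\tilde O(d^{q/2}/\eps^q)$ queries suffice, and that this is nearly tight for some piecewise linear links with flat pieces. We prove that $\Omega(d^{q/2}/\eps^q)$ adaptive queries are necessary for every $p\ge1$ and \emph{every} nonlinear link that has limits, finite or infinite, at $\pm\infty$. For $p>1$ this is a dichotomy: linear links save a factor of $1/\eps$, and no other link in this class saves more than logarithmic factors. The lower bound extends to unknown links from closed families that satisfy a uniform condition at infinity.

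For bi-Lipschitz links and $p>1$ we also determine the dependence on the link. Relative error $1+\eps$ takes $\tilde\Theta(d^{q/2}(\eps+\eta^2)/\eps^q)$ queries, where $\eta$ is the Zygmund seminorm of $f$ and the constants depend only on $p$ and the bi-Lipschitz constant. The term $\eta^2$ disappears if the output may be an average of two single-index models. All lower bounds assume that $d$ and $1/\eps$ exceed suitable constants.
\end{abstract}

\section{Introduction}
In active $\ell_p$-regression, a matrix $A\in\R^{n\times d}$ is given, the label vector $b\in\R^n$ is hidden, and one wants to minimize $\norm{Ax-b}_p^p$ up to a factor $1+\eps$ after reading few entries of $b$. Throughout the paper we write
\[
 q=\max\{p,2\}.
\]
For $p>1$, sampling rows by their Lewis weights solves this problem with $\tilde O(d^{q/2}/\eps^{q-1})$ queries~\cite{CP19,MMWY22,WY23}. We call this the \emph{linear rate}. For $p=1$ the complexity is $\tilde\Theta(d/\eps^2)$~\cite{CD21,PPP21}.

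A single-index model passes each entry of $Ax$ through a link function. Let $\lip_1$ be the set of $1$-Lipschitz functions $f:\R\to\R$ with $f(0)=0$, and fix a family $\cF\subseteq\lip_1$. The link is \emph{known} if $\cF=\{f\}$ and \emph{unknown} otherwise. Let $(f^*,x^*)$ minimize $\norm{f(Ax)-b}_p^p$ over $\cF\times\R^d$, and let $\OPT$ be the minimum. The standard goal is to find, with probability at least $0.9$, a pair $(\hat f,\hat x)\in\cF\times\R^d$ with the \emph{mixed guarantee}
\begin{equation}\label{eq:mixed}
 \norm{\hat f(A\hat x)-b}_p^p\le(1+\eps)\OPT+\eps\norm{Ax^*}_p^p .
\end{equation}
We also consider the stronger \emph{relative guarantee}
\begin{equation}\label{eq:rel}
 \norm{\hat f(A\hat x)-b}_p^p\le(1+\eps)\OPT .
\end{equation}

Gajjar, Hegde and Musco~\cite{GHM23} introduced the problem and showed that \eqref{eq:rel} can require exponentially many queries when the link is ReLU. Their work and its successors~\cite{GTX24,HLST24} obtained \eqref{eq:mixed} with a constant in place of $1+\eps$. Li and Tai~\cite[Theorem~1]{LT25} then obtained \eqref{eq:mixed} for every known link with $\tilde O(d^{q/2}/\eps^q)$ queries. Most recently, In, Li, Tai and Wu~\cite{ILTW26} obtained the same bound, up to $\poly\log n$ factors, for every family $\cF\subseteq\lip_1$.

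For $p>1$ these bounds exceed the linear rate by a factor of $1/\eps$. The loss is known to be necessary for particular links. Li and Tai construct piecewise linear links with flat pieces that need $\Omega(d/\eps^q)$ queries. For $p>2$ and $d\gtrsim\log(d/\eps)$, it is shown in~\cite{ILTW26} that ReLU needs $\Omega(d^{p/2}\eps^{-p}/\log^{p/2}(d/\eps))$ queries. That proof switches on one of many nearly orthogonal rows while all the other predictions remain exactly zero. It therefore depends on ReLU being constant on a half-line, and does not apply to $\tanh$ or to a leaky ReLU. This leaves open which links are actually harder than the identity. One might expect smooth or strictly increasing links to admit the linear rate, or a rate between the two.

\subsection{Our Results}
Our main result is that there is no intermediate rate.

\begin{theorem}[Informal version of Theorem~\ref{thm:tame} and Corollary~\ref{cor:dichotomy}]\label{thm:intro1}
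Let $p\ge1$ and let $f\in\lip_1$ be a nonlinear function that has limits in $[-\infty,\infty]$ at $+\infty$ and at $-\infty$. If $d$ and $1/\eps$ exceed a constant depending on $f$ and $p$, then every randomized adaptive algorithm achieving \eqref{eq:mixed} for the link $f$ makes
\[
 \Omega_{f,p}\left(d^{q/2}/\eps^q\right)
\]
queries. For $p>1$ and a nonzero linear link, the complexity is $\tilde\Theta(d^{q/2}/\eps^{q-1})$.
\end{theorem}

Thus the algorithm of Li and Tai is optimal, up to logarithmic factors, for each such nonlinear link separately. After normalization, the theorem covers every nonlinear monotone Lipschitz link, including sigmoid, $\tanh$, softplus and leaky ReLU, as well as GELU, SiLU and the absolute value. For ReLU it removes the logarithmic loss in~\cite{ILTW26} and replaces the condition $d\gtrsim\log(d/\eps)$ by $d\gtrsim1$. The lower bound also holds for an unknown link from any \emph{tame} family (Definition~\ref{def:tame}), such as all links with slopes in $[1/2,1]$. For these families it matches the upper bound of~\cite{ILTW26}. Periodic links and the full class $\lip_1$ are not tame, and we make no claim about them.

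The constant in Theorem~\ref{thm:intro1} must degenerate as $f$ approaches a linear function. Our second result describes this transition. Call $f\in\lip_1$ \emph{$\kappa$-bi-Lipschitz} if $|f(s)-f(t)|\ge\kappa|s-t|$ for all $s,t$. The Zygmund seminorm~\cite{Zyg45} of $f$ is
\begin{equation}\label{eq:zyg}
 \eta(f)=\sup_{t\in\R,\,h>0}\frac{|f(t+h)+f(t-h)-2f(t)|}{h}.
\end{equation}
It vanishes exactly for linear links, and it is at most $1$ for monotone ones.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper}(a) and~\ref{thm:bilip}]\label{thm:intro2}
Let $p>1$ and let $f$ be $\kappa$-bi-Lipschitz. If $d$ and $1/\eps$ exceed a constant, the query complexity of \eqref{eq:rel} is
\[
 \tilde\Theta\left(\frac{d^{q/2}}{\eps^{q-1}}+\eta(f)^2\,\frac{d^{q/2}}{\eps^q}\right).
\]
All constants depend only on $p$ and $\kappa$. The upper bound is non-adaptive, and the lower bound holds for adaptive algorithms.
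\end{theorem}

For every $p>1$, the linear rate therefore persists down to accuracy $\eps\approx\eta(f)^2$ and no further. Our third result shows that for these links the extra cost comes from having to output a single model.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}(b)]\label{thm:intro3}
Let $p>1$ and let $f$ be $\kappa$-bi-Lipschitz. With $\tilde O_{p,\kappa}(d^{q/2}/\eps^{q-1})$ non-adaptive queries one can find, with probability at least $0.9$, vectors $\hat x,x'$ such that
\[
 \norm*{\tfrac12f(A\hat x)+\tfrac12f(Ax')-b}_p^p\le(1+\eps)\OPT .
\]
\end{theorem}

The proof of the ReLU lower bound in~\cite{ILTW26} uses only the vector of predictions, so it applies to arbitrary outputs. By Theorem~\ref{thm:intro3}, no argument of that kind can prove Theorem~\ref{thm:intro1} for $p>1$. As in the earlier work, our upper bounds count queries and assume that the sampled nonconvex problems are solved exactly.

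\subsection{Technique Overview}

\paragraph{Upper Bound.}
We sample by Lewis weights and minimize the sampled loss. Normalize $\OPT=1$. The chaining argument of~\cite{MMWY22,LT25,ILTW26}, localized around $x^*$, bounds the sampling error at distance $\delta$ from $x^*$ by about $\delta\sqrt d/m^{1/q}$, where $m$ is the number of queries. For a linear link, uniform convexity of $\ell_p$ confines all $\eps$-optimal solutions to $\delta^q\lesssim\eps$. For a bi-Lipschitz link, the midpoint of two prediction vectors at distance $\delta$ is within $O(\eta\delta)$ of a prediction vector. Comparing this defect with the curvature of the loss in each coordinate gives $\delta^q\lesssim\eps+\eta^2$.

If the midpoint itself may be returned, there is no defect. Using averages to repair nonconvexity is a known idea in statistical aggregation~\cite{Aud07,Men19,KRV24}, and our two-model estimator is an $\ell_p$ variant of the midpoint procedures used there.

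\paragraph{Lower Bound.}
Lee, Bartlett and Williamson~\cite{LBW98} showed, for passive learning with squared loss, that a target with two best approximations forces a slow rate. To obtain the factor $d^{p/2}$ we need a whole sphere of best approximations, and we need it for an arbitrary nonlinear link.

We get the sphere from symmetry. Take rows $(1,\sigma g)$, where $g$ is a standard Gaussian vector, and labels that depend only on $\sigma$. The expected loss of $x=(\tau,v)$ then depends only on $\tau$ and $\norm v_2$. For a linear link, $v=0$ is optimal by convexity. For a nonlinear link there are $\tau,\sigma$ with $\E f(\tau+\sigma g_1)\ne f(\tau)$. We use one group of rows with tiny $\sigma$ to hold $f(\tau)$ in place, and a second group with a distant label to reward this shift of the mean. Every minimizer then has $v\neq0$, and its direction is free.

Next we plant a hint that is hard to detect and favours one direction. For $p\le2$ the hint is a small bias in random labels. For $p>2$ it is a single label of size about $1/\eps$, as in~\cite{WY23,ILTW26}, hidden among $d^{p/2}/\eps^p$ further Gaussian rows. Turning $v$ towards that row costs a constant fraction of $\OPT$ on the other rows. This would be too expensive for a linear link. In our instance every near-optimal solution already pays this cost, whatever its direction. To obtain Theorem~\ref{thm:intro2}, we track the benefit of taking $v\ne0$, which is about $\eta^2\OPT$.

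\section{Preliminaries}

\paragraph{Notation.}
We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a^+=a\vee0$. The relations $\lesssim,\gtrsim,\asymp$ hide positive constants, whose allowed dependence is stated in each section. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(d/\eps)$. The letter $g$ denotes a standard Gaussian variable or vector. Query bounds are worst-case bounds, and an algorithm has to succeed only on instances where $\OPT$ is attained.

\paragraph{Convexity of $\ell_p$.}
Let $p>1$. For real $s,u$,
\begin{equation}\label{eq:bregman}
 D(s,u):=|s+u|^p-|s|^p-p|s|^{p-1}\sgn(s)\,u\ \asymp_p\ u^2(|s|+|u|)^{p-2},
\end{equation}
where both sides are zero if $u=0$. Indeed, the case $s=0$ is clear, and otherwise we may scale to $s=1$. The ratio of the two sides is then positive and continuous for $u\ne0$, with positive finite limits at $0$ and $\pm\infty$. We also use the uniform convexity inequality~\cite{BCL94}
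\begin{equation}\label{eq:uc}
 \norm*{\frac{y+y'}2}_p^q+2\nu_p\norm{y-y'}_p^q\le\frac{\norm y_p^q+\norm{y'}_p^q}2,
\end{equation}
where $\nu_p=(p-1)/8$ for $p\le2$ and $\nu_p=2^{-p-1}$ for $p\ge2$.

\paragraph{Lewis weights.}
For the upper bound we may assume that $A$ has full column rank and no zero rows. Let $w_1,\dots,w_n$ be its $\ell_p$-Lewis weights and put $\pi_i=w_i/d$. We need only the following standard property~\cite{CP15,LT25}. The $\pi_i$ are positive and sum to $1$, and after an invertible change of variables in $\R^d$ there are vectors $\bar a_i$ with
\begin{equation}\label{eq:lewis}
 (Ax)_i=\pi_i^{1/p}\inner{\bar a_i}x,\qquad\norm{\bar a_i}_2=\sqrt d,\qquad\sum_i\pi_i\bar a_i\bar a_i^\top=I_d .
\end{equation}
A \emph{sampling matrix} $S\in\R^{m\times n}$ has independent rows, each equal to $(m\pi_i)^{-1/p}$ times the $i$-th standard basis vector with probability $\pi_i$. Thus $\E\norm{Sy}_p^p=\norm y_p^p$, and computing $Sb$ takes at most $m$ queries.

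\begin{algorithm}[t]
\caption{Active regression with one or two models}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a matrix $A$, a link $f$, query access to $b$, a sample size $m$
\STATE Draw a sampling matrix $S$ with $m$ rows and read $Sb$
\STATE $\hat x\gets\argmin_x\norm{S(f(Ax)-b)}_p$
\STATE $x'\gets\argmin_x\ \norm[\big]{S\bigl(\frac12f(A\hat x)+\frac12f(Ax)-b\bigr)}_p^q+\nu_p\norm{S(f(A\hat x)-f(Ax))}_p^q$
\STATE Return $\hat x$ (one model) or $(\hat x,x')$ (two models)
\end{algorithmic}
\end{algorithm}

\section{Upper Bound}

Both upper bounds come from Algorithm~\ref{alg:main}. Let $e=f(Ax^*)-b$. For $x_1,x_2\in\R^d$ put $\bar u=\frac12f(Ax_1)+\frac12f(Ax_2)$ and
\begin{align*}
 \Err(x_1,x_2)&=\bigl(\norm{S(\bar u-b)}_p^p-\norm{Se}_p^p\bigr)-\bigl(\norm{\bar u-b}_p^p-\norm e_p^p\bigr),\\
 \delta(x_1,x_2)&=\norm{A(x_1-x^*)}_p\vee\norm{A(x_2-x^*)}_p .
\end{align*}
The following error bound is proved in Appendix~\ref{app:error}.

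\begin{theorem}\label{thm:error}
Let $p>1$, $f\in\lip_1$ and $\norm e_p\le1$. Suppose that $m\ge2d$ and $\xi:=\sqrt d\,m^{-1/q}\ln^{3/2}m\le1$. Then, for every $\delta>0$,
\[
 \E\sup_{\norm{Ax}_p\le1}\bigl|\norm{SAx}_p^p-\norm{Ax}_p^p\bigr|\lesssim_p\xi,
 \qquad
 \E\sup_{\delta(x_1,x_2)\le\delta}|\Err(x_1,x_2)|\lesssim_p\xi\delta(1+\delta)^{p-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $p>1$, $\eps\in(0,1/2]$, and let $f$ be $\kappa$-bi-Lipschitz with $\eta=\eta(f)$. Run Algorithm~\ref{alg:main} with $m=\lceil CMd^{q/2}\ln^{5q/2}(d/\eps)\rceil$, where $C=C(p,\kappa)$ is large enough.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item If $M=(\eps+\eta^2)/\eps^q$, then $\norm{f(A\hat x)-b}_p^p\le(1+\eps)\OPT$ with probability at least $0.9$.
\item If $M=1/\eps^{q-1}$, then $\norm{\frac12f(A\hat x)+\frac12f(Ax')-b}_p^p\le(1+\eps)\OPT$ with probability at least $0.9$.
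\end{enumerate}
\end{theorem}

\begin{proof}
Hidden constants depend only on $p$ and $\kappa$, and not on $C$. By Theorem~\ref{thm:error} and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:embed}
 \tfrac12\norm{Ax}_p^p\le\norm{SAx}_p^p\le2\norm{Ax}_p^p\quad\text{for all }x,\qquad\norm{Se}_p^p\le100\,\OPT .
\end{equation}
Since $f$ is bi-Lipschitz, this gives $\norm{S(f(Ax_1)-f(Ax_2))}_p\asymp\norm{A(x_1-x_2)}_p$. In particular the minimizers in the algorithm exist. If $\OPT=0$, then $\hat x=x'=x^*$. Otherwise, replacing $b$ by $b/s$ and $f$ by $f(s\,\cdot)/s$, which preserves $\kappa$ and $\eta$, we may assume $\OPT=1$.

Write $\hat u,u',u^*$ for $f(A\hat x),f(Ax'),f(Ax^*)$, and put $\bar u=(\hat u+u')/2$. Compare $x'$ with $x^*$ in Step~3, apply \eqref{eq:uc}, and use $\norm{S(\hat u-b)}_p\le\norm{Se}_p$. This gives
\[
 \norm{S(\bar u-b)}_p^q+\nu_p\norm{S(\hat u-u')}_p^q+\nu_p\norm{S(\hat u-u^*)}_p^q\le\norm{Se}_p^q .
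\]
Hence $\delta(\hat x,x')^q\lesssim\norm{Se}_p^q-\norm{S(\bar u-b)}_p^q$. Since $\norm{Se}_p\lesssim1$ and $q\ge p$, there are constants $\delta_0\ge1$ and $c>0$ such that
\begin{equation}\label{eq:margin}
 \delta(\hat x,x')\le\delta_0,\qquad\norm{S(\bar u-b)}_p^p\le\norm{Se}_p^p-c\,\delta(\hat x,x')^q .
\end{equation}
Now apply Theorem~\ref{thm:error} and Markov's inequality at the $O(\ln(1/\eps))$ scales $2^k\eps\in[\eps,2\delta_0]$. With probability at least $0.98$,
\begin{equation}\label{eq:uniform}
 |\Err(x_1,x_2)|\le\xi'\cdot\bigl(\delta(x_1,x_2)\vee\eps\bigr)\quad\text{whenever }\delta(x_1,x_2)\le\delta_0,
\end{equation}
where $\xi'\lesssim\xi\ln(1/\eps)$. Taking $C$ large makes $M\xi'^{\,q}$ smaller than any given constant. In particular $\xi'\le1$.

For (b), put $\delta=\delta(\hat x,x')$. By \eqref{eq:margin} and \eqref{eq:uniform},
\[
 \norm{\bar u-b}_p^p-1\le\xi'(\delta\vee\eps)-c\delta^q\le\eps\vee O\bigl(\xi'^{\,q/(q-1)}\bigr)=\eps .
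\]

For (a), put $\delta=\norm{A(\hat x-x^*)}_p\le\delta_0$, $y=\hat u-b$ and $X=\norm y_p^p-1$. Let $\Delta=y-e$ and $s_i=|y_i|\vee|e_i|$. Then $\norm\Delta_p\ge\kappa\delta$ and $\norm s_p\lesssim1$. By \eqref{eq:zyg}, the residual of $(\hat x+x^*)/2$ equals $(y+e)/2+\zeta$, where
\[
 |\zeta_i|\le\tfrac\eta4|(A(\hat x-x^*))_i|\le\tfrac\eta{4\kappa}|\Delta_i| .
\]
Apply \eqref{eq:bregman} at the point $(y_i+e_i)/2$ with increments $\pm\Delta_i/2$. For constants $c_1,C_1,C_2>0$,
\begin{align*}
 \Bigl|\frac{y_i+e_i}2+\zeta_i\Bigr|^p
 &\le\frac{|y_i|^p+|e_i|^p}2-2c_1\Delta_i^2s_i^{p-2}+C_1\eta|\Delta_i|s_i^{p-1}\\
 &\le\frac{|y_i|^p+|e_i|^p}2-c_1\Delta_i^2s_i^{p-2}+C_2\eta^2s_i^p,
\end{align*}
where the second step is the AM--GM inequality. The left-hand sides sum to at least $\OPT=1$, so $\sum_i\Delta_i^2s_i^{p-2}\lesssim X+\eta^2$. This sum is also $\gtrsim\norm\Delta_p^q$. For $p\ge2$ this follows from $|\Delta_i|\le2s_i$, and for $p<2$ from H\"older's inequality and $\norm s_p\lesssim1$. Therefore
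\[
 \delta^q\lesssim X+\eta^2 .
\]
On the other hand, \eqref{eq:uniform} and the choice of $\hat x$ give $X\le\xi'(\delta\vee\eps)$. If $X>\eps$, then $X\le\xi'\delta$, and so
\[
 \xi'^{\,q}\gtrsim\frac{X^q}{X+\eta^2}\ge\frac{\eps^q}{\eps+\eta^2}=\frac1M .
\]
This contradicts the choice of $C$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\paragraph{Basic Setup.}
We give the rows positive rational weights $\omega_i$ and write
\[
 L(f,x)=\sum_i\omega_i|f(\inner{a_i}x)-b_i|^p,\qquad R(x)=\sum_i\omega_i|\inner{a_i}x|^p,\qquad\OPT=\inf L .
\]
To obtain an ordinary instance, clear denominators and repeat each row together with its label. This scales both sides of \eqref{eq:mixed} and \eqref{eq:rel} equally, and a query to a copy is a query to the original row. Our instances have $d+1$ columns, which affects only constants. We write $x=(\tau,v)\in\R\times\R^d$ and $r=\norm v_2$.

A \emph{template} is a list of one or two triples $(\omega_j,\sigma_j,y_j)$, with $\omega_j>0$ rational, $\sigma_j\ge0$ and $y_j\in\R$. The $j$-th triple stands for rows $(1,\sigma_jg)$ with label $y_j$ and total weight $\omega_j$. The expected loss of these rows is
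\[
 G(f,\tau,r)=\sum_j\omega_j\E|f(\tau+\sigma_jrg)-y_j|^p,\qquad f\in\cF,\ \tau\in\R,\ r\ge0 .
\]

\begin{definition}\label{def:template}
Let $K,V\ge1$. A template is a \emph{$(K,V)$-template} for $\cF$ if there are $f_0\in\cF$ and $\tau_0\in\R$ with $G_0:=G(f_0,\tau_0,1)\le V$ such that the following hold.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt,topsep=3pt]
\item $\sigma_1>0$ and $\liminf_{|t|\to\infty}\inf_{f\in\cF}\omega_1|f(t)-y_1|^p>8V$.
\item If $G(f,\tau,r)\le5V$, then $r\le K\bigl(1+(G(f,\tau,r)-G_0)^+\bigr)$ and $\max_{|t|\le K}|f(t)|\ge1/K$.
\end{enumerate}
The template \emph{breaks symmetry} if in addition
\begin{enumerate}[label=(T3),itemsep=0pt,topsep=3pt]
\item $G(f,\tau,r)\le G_0+1$ implies $r\ge1/K$.
\end{enumerate}
\end{definition}

Conditions (T1) and (T2) rule out solutions that escape to infinity. Condition (T3) says that taking $v\ne0$ gains at least $1$, while the total loss is at most $V$. The next proposition turns a template into a hard instance. Its proof is in Appendix~\ref{app:lower}.

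\begin{proposition}\label{prop:lift}
For $p,K\ge1$ there are $c,\eps_0,d_0>0$, depending only on $p$ and $K$, with the following property. Let $\cF\subseteq\lip_1$ be closed under pointwise limits and have a $(K,V)$-template. Let $d\ge d_0$, $0<\eps\le\eps_0$ and $\theta=\eps V$. Suppose that either
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item the template breaks symmetry and $\theta\le0.01$, or
\item $G_0\le\theta=0.01$.
\end{enumerate}
Then there are a random weighted instance with $d+1$ columns and an event $\cE$ of probability at least $0.95$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item On $\cE$, the value $\OPT$ is attained and is at most $4V$, and every minimizer has $R(x^*)\le K''$. Here $K''$ depends only on $p,K,V,\cF$ and the template.
\item The weighted sum of the $|b_i|^p$ is at most $V+\sum_j\omega_j|y_j|^p$, where $j$ runs over the template.
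\item For every deterministic adaptive algorithm that makes at most $c\,d^{q/2}/(V\eps^q)$ queries,
\[
 \Pr\bigl[\cE\text{ holds and }L(\hat f,\hat x)\le\OPT+\theta\bigr]\le1/5 .
\]
\end{enumerate}
For fixed $p,K,V,\cF$ and template, the unweighted instance has $\poly(d/\eps)$ rows.
\end{proposition}

By Yao's principle, (iii) also excludes randomized algorithms with this query budget that achieve $L\le\OPT+\theta$ with probability $0.9$ on every instance in $\cE$. It remains to construct templates.

\begin{definition}\label{def:tame}
A family $\cF\subseteq\lip_1$ \emph{avoids $y\in\R$ at infinity} if $\liminf_{|t|\to\infty}\inf_{f\in\cF}|f(t)-y|>0$. It is \emph{tame} if it is closed under pointwise limits and some nonlinear member of $\cF$ takes a value that $\cF$ avoids at infinity.
\end{definition}

If $f$ is nonlinear and has limits at $\pm\infty$, then $\{f\}$ is tame, because the range of $f$ is a nondegenerate interval and at most two values are not avoided. A closed family of $\kappa$-bi-Lipschitz links avoids every value, so it is tame as soon as it has a nonlinear member.

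\begin{theorem}\label{thm:tame}
Let $p\ge1$ and let $\cF$ be tame. There are $c,\eps_0,d_0>0$, depending only on $p$ and $\cF$, such that for $d\ge d_0$ and $\eps\le\eps_0$ every randomized adaptive algorithm that achieves \eqref{eq:mixed} with probability at least $0.9$ makes at least $c\,d^{q/2}/\eps^q$ queries. This holds already for instances with $\poly(d/\eps)$ rows, and for any choice of the minimizer $x^*$ in \eqref{eq:mixed}.
\end{theorem}

\begin{proof}
Let $f_0$ be the nonlinear member in Definition~\ref{def:tame}. The avoided values form an open set that meets the range of $f_0$, and this range is a nondegenerate interval. So the set of $\tau$ for which $f_0(\tau)$ is nonzero and avoided is open and nonempty. By Lemma~\ref{lem:heat}(i), it contains a point $\tau_0$ such that, for some $\sigma_2>0$,
\[
 \mu:=\E f_0(\tau_0+\sigma_2g)-f_0(\tau_0)\ne0 .
\]
Put $y_1=f_0(\tau_0)$ and $y_2=y_1+B\sgn(\mu)$, and define $a=B^p-\E|f_0(\tau_0+\sigma_2g)-y_2|^p$. By dominated convergence, $a/B^{p-1}\to p|\mu|$ as $B\to\infty$. Fix $B$ with $a>0$, choose an integer $\omega_2\ge4/a$, and set $V=\omega_2B^p\ge4$.

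Choose $\delta\in(0,|y_1|/2]$ and $t_*>0$ so that
\begin{align}
 |f(t)-y_1|&\ge\delta&&\text{for all }f\in\cF\text{ and }|t|\ge t_*,\label{eq:avoid}\\
 \omega_2|y-y_2|^p&\ge V-1&&\text{for all }y\text{ with }|y-y_1|<\delta .\label{eq:near}
\end{align}
Finally choose an integer $\omega_1>8V/\delta^p$ and put $\sigma_1=(\omega_1\E|g|^p)^{-1/p}$. We claim that the two triples $(\omega_j,\sigma_j,y_j)$ form a $(K,V)$-template that breaks symmetry, for some $K$.

Since $f_0$ is $1$-Lipschitz, $G_0\le1+\omega_2(B^p-a)\le V-3$. Condition (T1) follows from \eqref{eq:avoid}. If $G(f,\tau,r)\le5V$, then $|f(\tau+\sigma_1rg)-y_1|<\delta$ with probability at least $3/8$, and on this event $|\tau+\sigma_1rg|<t_*$. The Gaussian density is at most $1/2$, so $r\le3t_*/\sigma_1$. Moreover $|f|\ge|y_1|-\delta\ge\delta$ at some point of $[-t_*,t_*]$. This gives (T2).

When $r=0$, both triples receive the same prediction $f(\tau)$. By \eqref{eq:near} and the choice of $\omega_1$, we have $G(f,\tau,0)\ge V-1$ for all $f$ and $\tau$. Minkowski's inequality then gives
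\[
 G(f,\tau,r)^{1/p}\ge(V-1)^{1/p}-r\bigl(1+\omega_2\sigma_2^p\E|g|^p\bigr)^{1/p}.
\]
Since $G_0+1\le V-2$, this gives (T3).

All of $K$, $V$ and $K''$ depend only on $p$ and $\cF$. Apply Proposition~\ref{prop:lift}(a) with accuracy $\eps(4V+K'')/V$. On $\cE$, the guarantee \eqref{eq:mixed} implies $L(\hat f,\hat x)\le\OPT+\eps(4V+K'')=\OPT+\theta$. The theorem follows.
\end{proof}

For bi-Lipschitz links we can keep $K$ bounded and take $V\asymp\eta^{-2}$.

\begin{theorem}\label{thm:bilip}
Let $p>1$ and $\kappa\in(0,1]$. There are $c,\eps_0,d_0>0$, depending only on $p$ and $\kappa$, such that the following holds for $d\ge d_0$, $\eps\le\eps_0$ and every $\kappa$-bi-Lipschitz link $f$. Every randomized adaptive algorithm that achieves \eqref{eq:rel} for $f$ with probability at least $0.9$ makes at least $c\,d^{q/2}(\eps+\eta(f)^2)/\eps^q$ queries.
\end{theorem}

\begin{proof}
Hidden constants depend only on $p$ and $\kappa$. On the event $\cE$ of Proposition~\ref{prop:lift}, relative error $1+\eps/4$ implies additive error at most $\theta$. So it suffices to construct templates with $K\lesssim1$. Condition (T1) holds whenever $\sigma_1>0$, because $|f(t)|\ge\kappa|t|$. The second part of (T2) holds for $K\ge1/\kappa$. We use the bound $\Pr[|t+rg|\ge r/2]\ge1/2$, which is valid for every $t$.

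\emph{The term $\eps$.} Take the single triple $(1,\sigma_1,0)$ with $\sigma_1^p\E|g|^p=0.01$, and take $\tau_0=0$. Then $G_0\le0.01$ and $G(f,\tau,r)\gtrsim r^p$, so (T2) holds with $K\lesssim1$ for every $V$. Proposition~\ref{prop:lift}(b) with $V=0.01/\eps$ gives the bound $\Omega(d^{q/2}/\eps^{q-1})$.

\emph{The term $\eta^2$.} Let $\eta=\eta(f)>0$. Replacing $f$ by $\pm f(\sigma\,\cdot)/\sigma$ changes neither $\kappa$, nor $\eta$, nor the complexity of \eqref{eq:rel}. By Lemma~\ref{lem:heat}(ii), we may therefore assume that
\[
 \E f(\tau_0+g)-f(\tau_0)\ge\eta/13
\]
for some $\tau_0$. Put $y=f(\tau_0)$ and $B=C_1/\eta$, where $C_1\ge1$ is chosen below. Choose a rational $\omega$ with $\omega B^{p-2}\in[1,2]$. Take the triples $(\omega,1,y+B)$ and $(\omega,0,y-B)$, and set $V=2\omega B^p\asymp B^2$. With $D$ as in \eqref{eq:bregman},
\[
 G(f,\tau,r)=V-p\omega B^{p-1}\bigl(\E f(\tau+rg)-f(\tau)\bigr)+\omega\E D\bigl(B,y-f(\tau+rg)\bigr)+\omega D\bigl(B,f(\tau)-y\bigr).
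\]
Since $B\ge1$, \eqref{eq:bregman} gives $u^2\wedge|u|^p\lesssim\omega D(B,u)\lesssim u^2+|u|^p$, with constants independent of $C_1$. Hence $G_0\le V-C_1/13+O(1)$, and we fix $C_1$ so that $G_0\le V-2$. For all $\tau$ and $r$, Lemma~\ref{lem:heat}(ii) and the bi-Lipschitz property give
\[
 G(f,\tau,r)\ge V-2pC_1r+c_1(r^2\wedge r^p)
\]
with $c_1\gtrsim1$. If $G\le G_0+1\le V-1$, then $r\ge1/(2pC_1)$, which is (T3). Since $p>1$, we also have $G-G_0\ge r$ once $r$ exceeds a constant, which gives (T2). When $\eps V\le0.01$, Proposition~\ref{prop:lift}(a) gives the bound $\Omega(\eta^2d^{q/2}/\eps^q)$. When $\eps V>0.01$, we have $\eta^2\lesssim\eps$ and the first bound suffices.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $p>1$ and let $f\in\lip_1$ be a nonzero link that has limits in $[-\infty,\infty]$ at $\pm\infty$. Let $d$ and $1/\eps$ exceed a constant. The query complexity of \eqref{eq:mixed} is $\tilde\Theta(d^{q/2}/\eps^{q-1})$ if $f$ is linear and $\tilde\Theta(d^{q/2}/\eps^q)$ otherwise. All constants depend only on $f$ and $p$.
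\end{corollary}

\begin{proof}
For nonlinear $f$, combine Theorem~\ref{thm:tame} with the $\tilde O(d^{q/2}/\eps^q)$ upper bound of~\cite[Theorem~1]{LT25}. A nonzero linear $f$ is $\kappa$-bi-Lipschitz with $\eta=0$, so Theorem~\ref{thm:upper}(a) gives the upper bound. For the lower bound, use the first template in the proof of Theorem~\ref{thm:bilip}. Comparing $x^*$ with $0$ gives $\kappa\norm{Ax^*}_p\le2\norm b_p$, so $R(x^*)\le(2/\kappa)^pV$ by Proposition~\ref{prop:lift}(ii). Hence, on $\cE$, the guarantee \eqref{eq:mixed} with accuracy $\eps/(4+(2/\kappa)^p)$ implies additive error at most $\theta$.
\end{proof}

We leave open the complexity of links that are not tame, and the removal of the logarithmic factors from the upper bounds.

\begin{thebibliography}{99}\small

\bibitem{Aud07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NeurIPS}, 2007.

\bibitem{BCL94} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

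\bibitem{BLM89} J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162:73--141, 1989.

\bibitem{CD21} X. Chen and M. Derezi\'nski. Query complexity of least absolute deviation regression via robust uniform convergence. In \emph{COLT}, 2021.

\bibitem{CP19} X. Chen and E. Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.

\bibitem{CP15} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{GHM23} A. Gajjar, C. Hegde and C. Musco. Active learning for single neuron models with Lipschitz non-linearities. In \emph{AISTATS}, 2023. arXiv:2210.13601.

\bibitem{GTX24} A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li and C. Musco. Agnostic active learning of single index models with linear sample complexity. In \emph{COLT}, 2024. arXiv:2405.09312.

\bibitem{HLST24} S.-J. Huang, Y. Li, Y. Sun and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. In \emph{ICLR}, 2024.

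\bibitem{ILTW26} C. W. In, Y. Li, W. M. Tai and X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.

\bibitem{KRV24} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LBW98} W. S. Lee, P. L. Bartlett and R. C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory}, 44:1974--1980, 1998.

\bibitem{LT25} Y. Li and W. M. Tai. Near-optimal active regression of single-index models. In \emph{ICLR}, 2025. arXiv:2502.18213.

\bibitem{Men19} S. Mendelson. An unrestricted learning procedure. \emph{J. ACM}, 66(6), 2019.

\bibitem{MMWY22} C. Musco, C. Musco, D. P. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In \emph{FOCS}, 2022. arXiv:2111.04888.

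\bibitem{PPP21} A. Parulekar, A. Parulekar and E. Price. L1 regression with Lewis weights subsampling. In \emph{APPROX/RANDOM}, 2021.

\bibitem{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WY23} D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. In \emph{STOC}, 2023. arXiv:2304.09217.

\bibitem{Zyg45} A. Zygmund. Smooth functions. \emph{Duke Math. J.}, 12:47--76, 1945.

\end{thebibliography}

\appendix

\section{Additional Preliminaries}

\paragraph{Gaussian smoothing.}
Write $P_\sigma f(t)=\E f(t+\sigma g)$. Part (ii) below is a form of the classical description of the Zygmund class by the heat semigroup.

\begin{lemma}\label{lem:heat}
Let $f\in\lip_1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item If $f$ is nonlinear, every nonempty open set $U\subseteq\R$ contains a point $t$ with $P_\sigma f(t)\ne f(t)$ for some $\sigma>0$.
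\item The number $M=\sup_{\sigma>0}\norm{P_\sigma f-f}_\infty/\sigma$ satisfies $\eta(f)/12\le M\le\eta(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $P_\sigma f$ is independent of $\sigma$ on $U$. Since $\partial_\sigma P_\sigma f=\sigma(P_\sigma f)''$, the function $(P_\sigma f)''$ vanishes on $U$. It is real analytic, so $P_\sigma f$ is affine. Letting $\sigma\to0$ shows that $f$ is linear.

(ii) The upper bound follows from
\[
 P_\sigma f(t)-f(t)=\tfrac12\E\bigl[f(t+\sigma g)+f(t-\sigma g)-2f(t)\bigr].
\]
For the lower bound, a bounded function $F$ satisfies $\norm{(P_\sigma F)''}_\infty\le2\norm F_\infty/\sigma^2$. The identity $P_\sigma f-P_{2\sigma}f=P_\sigma(f-P_{\sqrt3\sigma}f)$ thus gives $\norm{(P_\sigma f-P_{2\sigma}f)''}_\infty\le4M/\sigma$. Also $\norm{(P_\sigma f)''}_\infty\le1/\sigma$, which tends to $0$ as $\sigma\to\infty$. Summing over $\sigma=h,2h,4h,\dots$ gives $\norm{(P_hf)''}_\infty\le8M/h$. So the second difference with step $h$ is at most $8Mh$ in absolute value for $P_hf$, and at most $4Mh$ for $f-P_hf$.
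\end{proof}

\paragraph{Gaussian rows.}
The next lemma compares sampled and expected losses. Part (ii) is one-sided, which is why it needs only a number of rows linear in $d$.

\begin{lemma}\label{lem:rows}
Fix $p\ge1$, $r_0\ge1$ and $\beta\in(0,1/2)$. Let $n\ge d$ and let $(g_i,y_i)_{i\le n}$ be independent copies of $(g,y)$, where $g$ is standard Gaussian in $\R^d$ and $y$ takes at most two values. With probability at least $0.999$, the following hold with $C=C(p,r_0,\beta)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item For all $v\in\R^d$, intervals $J$ and values $y'$, the empirical frequency of $\{\inner gv\in J,\ y=y'\}$ is within $C\sqrt{d/n}$ of its probability.
\item For all $\norm v_2\le r_0$, all $M>0$ and all $\phi(t,y)\ge0$ that are locally Lipschitz in $t$ and satisfy $\phi(0,y)\le M$ and $|\partial_t\phi(t,y)|\le M(1+|t|)^{p-1}$ almost everywhere,
\[
 \frac1n\sum_i\phi(\inner{g_i}v,y_i)\ge\E\phi(\inner gv,y)-CM(d/n)^\beta .
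\]
\item For all $v\in\R^d$, we have $\sum_i|\inner{g_i}v|^q\le C(n+d^{q/2})\norm v_2^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets in (i) form a class of VC dimension $O(d)$. The expected uniform deviation is therefore $O(\sqrt{d/n})$~\cite[Chapter~8]{Ver18}. Chevet's inequality~\cite[Chapter~8]{Ver18} gives
\[
 \E\sup_{\norm v_2\le1}\Bigl(\sum_i|\inner{g_i}v|^q\Bigr)^{1/q}\lesssim_q\sqrt d+n^{1/q}.
\]
Markov's inequality now gives (i) and (iii).

To deduce (ii), let $T\ge1$ and write
\[
 \phi(t,y)\mathbf 1_{[-T,T]}(t)=\phi(-T,y)\mathbf 1_{[-T,T]}(t)+\int_{-T}^T\partial_s\phi(s,y)\,\mathbf 1_{[s,T]}(t)\,ds .
\]
By (i), the empirical and true means of this function differ by $O(MT^p\sqrt{d/n})$. The remaining part of $\phi$ is nonnegative and has mean $O(Me^{-T^2/(4r_0^2)})$. Take $T=1+2r_0\sqrt{\ln(n/d)}$.
\end{proof}

\section{Main Error Bound for the Upper Bound}\label{app:error}

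In this appendix hidden constants depend only on $p$. Let $\alpha=(p\wedge2)/2$ and $B_p=\{x:\norm{Ax}_p\le1\}$. For a list $I$ of row indices, put $\norm x_I=\max_{i\in I}|\inner{\bar a_i}x|$. We write $\cN$ for covering numbers. The following estimate goes back to~\cite{BLM89}. We include a proof of the form we need, which does not involve $n$.

\begin{lemma}\label{lem:entropy}
For every list $I$ of $m\ge2d$ indices,
\[
 \int_0^\infty\sqrt{\ln\cN(B_p,\norm\cdot_I^\alpha,s)}\,ds\lesssim\sqrt d\,\ln^{3/2}m .
\]
\end{lemma}

\begin{proof}
Let $x\in B_p$. By \eqref{eq:lewis}, we have $\norm x_2\le1$ if $p\ge2$, and $\norm x_2^2\le(\sqrt d\,\norm x_2)^{2-p}$ if $p<2$. In both cases $|\inner{\bar a_i}x|\le d$ for all $i$. A volume argument gives $\cN(B_p,\norm\cdot_I,t)\le(1+2d/t)^d$. We claim also that
\begin{equation}\label{eq:cover}
 \ln\cN(B_p,\norm\cdot_I,t)\lesssim\frac{d\ln m}{t^{2\alpha}} .
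\end{equation}
The dual Sudakov inequality~\cite[Section~3.3]{LT91} covers the Euclidean unit ball by $\exp(O(d\ln(2|I|)/t^2))$ balls of $\norm\cdot_I$-radius $t$. This proves \eqref{eq:cover} for $p\ge2$.

Let $p<2$. There is a list $J$ of $(2d)^{O(1)}$ indices over which the averages of $|\inner{\bar a_i}x|^p$ and $\inner{\bar a_i}x^2$ are within a factor $2$ of their $\pi$-means for all $x$. To see this, sample $J$ from $\pi$ and apply Hoeffding's inequality on a fine net of $\{\norm{Ax}_p=1\}$, where the summands are at most $d^2$ and the means are at least $1$. Enlarge $I$ to contain $J$, which keeps $\ln|I|\lesssim\ln m$. Then
\[
 \norm x_2^2\le4\norm{Ax}_p^p\norm x_I^{2-p}\quad\text{for all }x .
\]
So a subset of $B_p$ of $\norm\cdot_I$-diameter at most $2t$ has Euclidean diameter $O(t^{1-p/2})$. By dual Sudakov, it splits into $\exp(O(d\ln m/t^p))$ pieces of $\norm\cdot_I$-diameter at most $t$. Apply this successively at the scales $\dots,4t,2t,t$ and sum the geometric series to obtain \eqref{eq:cover}.

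Finally, use the volume bound for $s\le1$ and \eqref{eq:cover} for $1\le s\le d$. The integrand vanishes for $s>d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $T=\{(x_1,x_2):\delta(x_1,x_2)\le\delta\}$. For a pair in $T$ put $\Delta=\bar u-f(Ax^*)$. By symmetrization, with independent random signs $\chi_j$,
\[
 \E\sup_T|\Err|\le2\E\sup_T\Bigl|\sum_{j=1}^m\chi_j\bigl(|(Se+S\Delta)_j|^p-|(Se)_j|^p\bigr)\Bigr| .
\]
Condition on the list $I$ of sampled indices. Put $\Lambda=\sup_{x\in B_p}\norm{SAx}_p\le d$ and $Y=\norm{Se}_p+2\Lambda\delta$. Consider two pairs in $T$, with associated vectors $\Delta,\Delta'$, and let $h=\norm{x_1-x_1'}_I\vee\norm{x_2-x_2'}_I$. Since $f$ is $1$-Lipschitz,
\[
 \norm{S(\Delta-\Delta')}_\infty\le m^{-1/p}h,\qquad\norm{S\Delta}_p\vee\norm{S\Delta'}_p\le\Lambda\delta .
\]
Let $s_j=|(Se)_j|+|(S\Delta)_j|+|(S\Delta')_j|$, so that $\norm s_p\le Y$. The canonical distance $\varrho$ of the Rademacher process satisfies
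\[
 \varrho^2\lesssim\sum_j(S(\Delta-\Delta'))_j^2\,s_j^{2p-2}\lesssim
 \begin{cases}
 m^{-2/p}h^2\,Y^{2p-2},&p\ge2,\\
 m^{-1}h^p(\Lambda\delta)^{2-p}\,Y^{2p-2},&p<2 .
 \end{cases}
\]
The first case uses $\norm s_{2p-2}\le\norm s_p$, and the second uses H\"older's inequality. In both cases $\varrho\lesssim m^{-1/q}(\Lambda\delta)^{1-\alpha}Y^{p-1}h^\alpha$.

The set $T$ is a translate of $\delta B_p\times\delta B_p$, and the process vanishes at $(x^*,x^*)$. Dudley's inequality~\cite[Chapter~8]{Ver18} and Lemma~\ref{lem:entropy} give
\begin{equation}\label{eq:chain}
 \E\sup_T|\Err|\lesssim\xi\delta\,\E\bigl[\Lambda^{1-\alpha}Y^{p-1}\bigr]\lesssim\xi\delta(1+\delta)^{p-1}\E\bigl(\norm{Se}_p+\Lambda\bigr)^{p-\alpha}.
\end{equation}
Apply this with $f$ the identity, $b=0$, $x^*=0$ and $\delta=1$. We obtain
\[
 \E\Lambda^p-1\le\E\sup_{x\in B_p}\bigl|\norm{SAx}_p^p-\norm{Ax}_p^p\bigr|\lesssim\xi\,(\E\Lambda^p)^{1-\alpha/p}.
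\]
Since $\xi\le1$, it follows that $\E\Lambda^p\lesssim1$. This proves the first claim. The second follows from \eqref{eq:chain} and $\E\norm{Se}_p^p\le1$.
\end{proof}

\section{Deferred Proofs for the Lower Bound}\label{app:lower}

We prove Proposition~\ref{prop:lift}. The instance consists of \emph{base rows}, which realize the template, and \emph{hint rows}, which favour a hidden direction. The relations $\lesssim$ and $\asymp$, and the choices of $\eps_0$ and $d_0$, depend only on $p$ and $K$. A \emph{template constant} may also depend on $V$, $\cF$ and the template. Template constants affect the number of rows and the bound $K''$, but not the query bound. Note that $\eps\le\theta\le0.01$. For $x=(\tau,v)$ we write $G(f,x)=G(f,\tau,\norm v_2)$.

\subsection{The Base Rows}
For each triple $(\omega_j,\sigma_j,y_j)$, draw $n_0$ independent rows $(1,\sigma_jg)$ with $g$ standard Gaussian in $\R^d$. Give each of them the label $y_j$ and the weight $\omega_j/n_0$. Let $L_0$ and $R_0$ be the contributions of these rows to $L$ and $R$.

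\begin{lemma}\label{lem:base}
There are template constants $C'$ and $K'$ such that the following hold for $n_0=\lceil C'd^{q/2}/\theta^3\rceil$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item With probability at least $0.998$, every $(f,x)$ with $L_0(f,x)\le4V$ satisfies
\[
 \norm x_2\le K',\qquad R_0(x)\le K',\qquad L_0(f,x)\ge G(f,x)-\theta .
\]
\item For each fixed $(f,x)$ with $G(f,x)\le4V$, we have $L_0(f,x)\le G(f,x)+\theta$ with probability at least $0.99$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T1) there is $t_*$ such that $\omega_1|f(t)-y_1|^p>8V$ for all $f\in\cF$ and $|t|>t_*$. There is a template constant $r_0\ge1$ such that $\Pr[|\tau+\sigma_1rg|\le t_*]\le1/4$ whenever $\norm x_2>r_0$. For such $x$ we have $G(f,x)\ge6V$. Apply Lemma~\ref{lem:rows} with $\beta=1/3$ to the rows of each triple. By part (i) of that lemma, if $\norm x_2>r_0$, then at least half of the rows $a$ of the first triple have $|\inner ax|>t_*$, and so $L_0(f,x)>4V$.

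It therefore suffices to consider $\norm x_2\le r_0$. On this ball the functions $\phi(t)=|f(\tau+\sigma_jt)-y_j|^p$ satisfy the hypothesis of Lemma~\ref{lem:rows}(ii) with a template constant $M$. This gives $L_0\ge G-\theta$ when $C'$ is large. Lemma~\ref{lem:rows}(iii) bounds $R_0$. Finally, the variance of $L_0(f,x)$ is at most a template constant times $1/n_0$, so (ii) follows from Chebyshev's inequality.
\end{proof}

In both constructions below, the expected loss of the hint rows in the absence of the hint is a constant plus $\lambda\Psi(f,r)$, where $\lambda\Psi\ge0$ and $\lambda\Psi(f_0,1)\le0.01$. Put
\[
 H=G+\lambda\Psi,\qquad H^*=\inf H\le G_0+0.01 .
\]

\begin{lemma}\label{lem:sphere}
There are $f_1\in\cF$, $\tau_1\in\R$, $r_1\in[1/K,2K]$ and $t_1\in[-K,K]$ such that
\[
 H(f_1,\tau_1,r_1)\le(H^*+2\theta)\wedge(G_0+0.01),\qquad|f_1(t_1)|=1/K .
\]
\end{lemma}

\begin{proof}
In case (a) of the proposition, take any point at which $H\le(H^*+2\theta)\wedge H(f_0,\tau_0,1)$. There $G\le G_0+1$, so (T2) and (T3) bound $r_1$. In case (b), take $(f_0,\tau_0,1)$, where $H\le G_0+0.01\le2\theta$. In both cases $t_1$ exists by (T2) and the intermediate value theorem.
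\end{proof}

Thus every vector $v$ on the sphere of radius $r_1$ is nearly optimal before the hint is planted.

\subsection{The Case $p>2$}

\paragraph{Construction.}
Set
\[
 s=2K^2,\qquad B=\frac1{2^{p+4}K\eps},\qquad\omega=\frac1{\lceil B^p/V\rceil},\qquad N=\Bigl\lfloor\frac{d^{p/2}}{100\,\omega s^p\E|g|^p}\Bigr\rfloor,\qquad\lambda=\frac{\omega N}{d^{p/2}} .
\]
Since $V\le0.01/\eps$, we have $B^p\ge V$ for small $\eps$. For $d\ge d_0$ it follows that
\begin{equation}\label{eq:params}
 \frac V2\le\omega B^p\le V,\qquad\lambda\asymp1,\qquad N\asymp\frac{d^{p/2}}{V\eps^p},\qquad\frac dN\lesssim\theta\eps^{p-1}.
\end{equation}
The hint rows are $a_j=(0,sg_j/\sqrt d)$ for $j=1,\dots,N$, where the $g_j$ are independent standard Gaussian vectors. Each has weight $\omega$. If all their labels are zero, their expected loss is $\lambda\Psi(f,r)$, where
\[
 \Psi(f,r)=\E\bigl|\sqrt d\,f(srg/\sqrt d)\bigr|^p,\qquad\lambda\Psi(f,r)\le0.01\,r^p .
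\]
Take $f_1,\tau_1,r_1,t_1$ from Lemma~\ref{lem:sphere}. Choose $I$ uniformly from $\{1,\dots,N\}$, independently of the rows. Give row $I$ the label $B\sgn f_1(t_1)$, and give the other hint rows the label $0$. Write $L^{(i)}$ for the total loss when $I=i$, and $L^\circ$ for the total loss when all hint labels are zero.

Fix $\beta\in(1/p,1/2)$. By \eqref{eq:params} and $\eps\le\theta$, we have $(d/N)^\beta\lesssim\theta\eps^{p\beta-1}$. The function $\phi(t)=|\sqrt d\,f(st/\sqrt d)|^p$ satisfies $|\phi'(t)|\le ps^p|t|^{p-1}$. So for small $\eps$, Lemma~\ref{lem:rows}(ii) shows that with probability at least $0.999$,
\begin{equation}\label{eq:hintlower}
 \omega\sum_{j=1}^N|f(\inner{a_j}x)|^p\ge\lambda\Psi(f,r)-\theta\quad\text{for all }f\in\cF\text{ and all }x\text{ with }r\le2K .
\end{equation}
On the same event, Lemma~\ref{lem:rows}(iii) gives $\omega\sum_j|\inner{a_j}x|^p\lesssim r^p$ for all $x$. Let $\cE_0$ be the intersection of this event with the event in Lemma~\ref{lem:base}(i). It depends only on the rows.

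\paragraph{A good solution exists.}
With probability at least $0.99$ we have $\norm{g_I}_2\ge\sqrt d/2$. Since $sr_1/2\ge K\ge|t_1|$, we can then choose $v$, as a function of $g_I$ alone, with $\norm v_2=r_1$ and $s\inner{g_I}v/\sqrt d=t_1$. The solution $(f_1,(\tau_1,v))$ has loss $\omega(B-1/K)^p$ on row $I$, and it is independent of all other rows.

Given $v$, its loss on the other hint rows has mean at most $\lambda\Psi(f_1,r_1)$ and variance $\lesssim1/N\lesssim\theta^2\eps^{p-2}$. For small $\eps$, it exceeds this mean by more than $\theta$ with probability at most $0.01$. Together with Lemmas~\ref{lem:base}(ii) and~\ref{lem:sphere}, this shows that with probability at least $0.97$,
\begin{equation}\label{eq:target}
 \OPT+\theta\le W:=H^*+5\theta+\omega(B-1/K)^p .
\end{equation}
Note that $W\le2V+0.06\le4V$. Let $\cE$ be the event that both $\cE_0$ and \eqref{eq:target} hold. On $\cE$, every solution of loss at most $4V$ has $\norm x_2\le K'$, and its $R(x)$ is at most a template constant. The family $\cF$ is compact under locally uniform convergence by the Arzel\`a--Ascoli theorem, so $\OPT$ is attained. This proves part (i) of the proposition. Part (ii) follows from $\omega B^p\le V$.

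\paragraph{No solution is good for many indices.}
The next lemma plays the role of the short-list lemma of~\cite{ILTW26}.

\begin{lemma}\label{lem:list}
On $\cE_0$, for every $(f,x)$, the set $Z=\{i:L^{(i)}(f,x)\le W\}$ has at most $N/10$ elements.
\end{lemma}

\begin{proof}
Assume $Z\ne\emptyset$ and put $u_j=f(\inner{a_j}x)$. All losses below are evaluated at $(f,x)$. We have $L_0\le W\le4V$, so $L_0\ge G-\theta$. We claim that
\begin{equation}\label{eq:baseline}
 L^\circ\ge H^*-2\theta,\qquad L_0\ge H^*-(2K)^p .
\end{equation}
If $G>G_0+1$, then $L^\circ\ge L_0\ge G_0+1-\theta\ge H^*$. Otherwise $r\le2K$ by (T2). The first inequality then follows from \eqref{eq:hintlower}, and the second from $G\ge H^*-0.01r^p$.

Next we show that $|u_i|>1/(2K)$ for every $i\in Z$. If $|u_i|\le1/(2K)$, then for small $\eps$,
\[
 L^{(i)}-L^\circ-\omega\Bigl(B-\frac1K\Bigr)^p
 \ge\omega\Bigl[\Bigl(B-\frac1{2K}\Bigr)^p-\Bigl(B-\frac1K\Bigr)^p-1\Bigr]
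 \ge\frac{\omega(B/2)^{p-1}}{2K}\ge8\theta,
\]
where the last step uses $\omega B^p\ge V/2$ and the value of $B$. By \eqref{eq:baseline}, this gives $L^{(i)}>W$.

Finally choose $i\in Z$ with $|u_i|$ smallest. The other rows in $Z$ contribute at least $\omega(|Z|-1)|u_i|^p$ to $L^{(i)}$. By convexity, row $i$ contributes at least $\omega(B^p-pB^{p-1}|u_i|)$. Using $L^{(i)}\le W$ and \eqref{eq:baseline}, we obtain
\[
 \omega(|Z|-1)|u_i|^p\le(2K)^p+5\theta+p\omega B^{p-1}|u_i| .
\]
Since $\omega B^{p-1}\le V/B\lesssim\theta$ and $|u_i|>1/(2K)$, we get $|Z|\lesssim1/\omega\asymp N/d^{p/2}$. This is at most $N/10$ for $d\ge d_0$.
\end{proof}

Fix rows in $\cE_0$ and a deterministic algorithm that makes at most $N/10$ queries. Run it with all hint labels equal to zero. Let $Q$ be the set of hint rows it queries, and let $Z$ be the set in Lemma~\ref{lem:list} for its output. If $I\notin Q$, the algorithm produces the same output on the true labels. If also $I\notin Z$, that output has loss greater than $W$. Since $\Pr[I\in Q\cup Z]\le1/5$, part (iii) follows from \eqref{eq:target} and \eqref{eq:params}.

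\subsection{The Case $1\le p\le2$}

\paragraph{Construction.}
Set $B=\sqrt V$, and choose a rational $\omega$ such that $\lambda:=\omega B^{p-2}\in[0.005,0.01]$. Decompose the loss into its even and odd parts:
\[
 \omega|u\mp B|^p=\lambda V+\lambda F_{\rm ev}(u)\mp\lambda BF_{\rm od}(u),
\]
where, with $t=u/B$,
\[
 F_{\rm ev}(u)=B^2\Bigl(\frac{|1+t|^p+|1-t|^p}2-1\Bigr),\qquad F_{\rm od}(u)=B\,\frac{|1+t|^p-|1-t|^p}2 .
\]
Jensen's inequality gives $1\le\frac12(|1+t|^p+|1-t|^p)\le(1+t^2)^{p/2}$, so $0\le F_{\rm ev}(u)\le u^2$. Differentiating shows that $F_{\rm od}$ is $2$-Lipschitz and that $F_{\rm od}'\ge1/2$ on $(-B,B)$. Put $\Psi(f,r)=\E F_{\rm ev}(f(rg))\le r^2$, and take $f_1,\tau_1,r_1,t_1$ from Lemma~\ref{lem:sphere}.

The function $h(t)=F_{\rm od}(f_1(r_1t))$ is $4K$-Lipschitz. It satisfies $h(0)=0$ and $|h(t_1/r_1)|\ge1/(2K)$, where $|t_1/r_1|\le K^2$. So $|h-\E h(g)|\ge1/(8K)$ on an interval of length $1/(16K^2)$ around one of these two points. Hence $\E|h(g)-\E h(g)|\ge2c_2$ for some $c_2=c_2(K)>0$. Put
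\[
 \psi_0=\sgn(h-\E h(g)),\qquad\psi=\tfrac12(\psi_0-\E\psi_0(g)),\qquad\gamma=\frac{12\theta}{c_2\lambda B}.
\]
Then $|\psi|\le1$, $\E\psi(g)=0$ and $\E\psi(g)h(g)\ge c_2$. Also $\gamma\asymp\eps\sqrt V=\sqrt{\eps\theta}$, so $\gamma\le1$ for small $\eps$.

Choose $z$ uniformly from the unit sphere of $\R^d$, independently of the rows. The hint rows are $(0,g_j)$ for $j=1,\dots,N$, each of weight $\omega/N$. Here $N=\lceil C''d/\theta^3\rceil$ for a large template constant $C''$. Given $z$ and the rows, the hint labels are independent, with
\[
 \Pr[b_j=\pm B]=\tfrac12\bigl(1\pm\gamma\psi(\inner{g_j}z)\bigr).
\]
Part (ii) of the proposition holds because $\omega B^p=\lambda V$. Given $z$, the expected total loss is
\begin{equation}\label{eq:tilted}
 \bar L(f,x)=\lambda V+H(f,\tau,r)-\frac{12\theta}{c_2}\E\bigl[\psi(\inner gz)\,F_{\rm od}(f(\inner gv))\bigr].
\end{equation}

\paragraph{A good solution exists.}
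At $(f_1,(\tau_1,r_1z))$ we have $\bar L\le\lambda V+H^*-10\theta$. By Lemma~\ref{lem:base}(ii), and Chebyshev's inequality for the hint rows, with probability at least $0.98$,
\begin{equation}\label{eq:opt2}
 \OPT\le\lambda V+H^*-8\theta\le2V .
\end{equation}
Conditionally on $z$, apply Lemma~\ref{lem:rows} to the hint rows with $r_0=K'$, $\beta=1/3$ and $\phi(t,y)=|f(t)-y|^p$. Let $\cE$ be the intersection of the resulting event, the event in Lemma~\ref{lem:base}(i), and \eqref{eq:opt2}. On $\cE$, every solution with $L\le4V$ has $\norm x_2\le K'$, has $R(x)$ at most a template constant, and satisfies
\begin{equation}\label{eq:transfer}
 G(f,x)\le5V,\qquad L(f,x)\ge\bar L(f,x)-2\theta .
\end{equation}
Part (i) follows by compactness, as before.

\paragraph{A good solution is correlated with $z$.}
Let $\rho=\inner vz/r$, with $\rho=0$ if $v=0$. Since $\E\psi(g)=0$, expanding in Hermite polynomials gives
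\[
 \bigl|\E\bigl[\psi(\inner gz)\,F_{\rm od}(f(\inner gv))\bigr]\bigr|\le|\rho|\,\bigl(\E F_{\rm od}(f(rg))^2\bigr)^{1/2}\le2r|\rho| .
\]
Put $\rho_0=c_2/(24K)$. Suppose that $\cE$ holds, $L(f,x)\le\OPT+\theta$ and $|\rho|\le\rho_0$. By \eqref{eq:tilted}, \eqref{eq:transfer} and (T2),
\[
 L(f,x)\ge\lambda V+H-\theta(G-G_0)^+-3\theta .
\]
We have $H-\theta(G-G_0)^+\ge H^*-\theta$. This is clear if $G\le G_0+1$. Otherwise the left-hand side is at least $G_0+(1-\theta)(G-G_0)\ge G_0+0.99$. Hence $L(f,x)\ge\lambda V+H^*-4\theta$, contradicting \eqref{eq:opt2}. So on $\cE$, every successful output has $|\rho|>\rho_0$.

\paragraph{Few queries cannot find $z$.}
Fix a deterministic algorithm that makes at most $m$ queries. Let $\mathbb P$ be the joint law of $z$, the rows and the answers it receives. Let $\mathbb P_0$ be the corresponding law when $\gamma$ is replaced by $0$. Each newly revealed hint label contributes at most $\gamma^2$ to the relative entropy, and other queries contribute nothing. By the chain rule, $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le m\gamma^2$.

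Under $\mathbb P_0$ the output is independent of $z$, so $\mathbb P_0[|\rho|>\rho_0]\le2e^{-\rho_0^2d/2}$. The data processing inequality now gives
\[
 \mathbb P[|\rho|>\rho_0]\le\frac{m\gamma^2+\ln2}{\rho_0^2d/2-\ln2}.
\]
Since $\gamma^2\asymp V\eps^2$, this is at most $1/5$ when $d\ge d_0$ and $m\le c\,d/(V\eps^2)$. This proves part (iii).

In both constructions, for a fixed template, the total weight and a common denominator of the weights are $\poly(d/\eps)$. The unweighted instance therefore has $\poly(d/\eps)$ rows. This completes the proof of Proposition~\ref{prop:lift}.\qed

\end{document}
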